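# The Minimax Rate for the Conditional Variance of the Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of conditional causal effects have mostly been analysed for targets that are linear in the outcome regressions. The conditional variance of the treatment effect (CVTE) of Xu and Mazaheri (2026) contains a product of two regressions, which need not lie in the reproducing kernel Hilbert space (RKHS). We determine its pointwise minimax rate for the Gaussian kernel, up to logarithms. Suppose that the regressions lie in an RKHS ball and that the conditional mean embedding is $\gamma$-smooth in a $d$-dimensional conditioning variable. The rate is then
$$n^{-\gamma/(\gamma+d+\sqrt{\gamma^2+d^2})},$$
although the conditional average effect can be estimated at the classical rate $n^{-\gamma/(2\gamma+d)}$. We also find the rate under source conditions, where three regimes appear. The lower bounds hold in randomized trials, so doubly robust corrections cannot overcome them. Our optimal estimator weights the sample differently at each frequency. Using a single set of weights is polynomially worse, even when the regressions are known.

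## 1 Introduction

Average effects say little about the risk of a treatment. To describe that risk within a subpopulation, Xu and Mazaheri (2026) introduced the CVTE and identified it when the potential outcomes are conditionally uncorrelated. Their estimator fits outcome models by kernel ridge regression (KRR) and averages the fits with the weights of a conditional mean embedding. Its error bound is the slower of the rates for these two steps, and is never better than $n^{-1/6}$. They suggest that a doubly robust estimator could converge faster.

How much faster depends on a term that has no counterpart in the conditional average treatment effect (CATE). The covariance of the potential outcomes enters through the product $f_0f_1$ of the two outcome regressions. A mean embedding controls the expectations of RKHS functions, but the Gaussian RKHS is not closed under multiplication.

In this paper, we find the cost of this product. For source exponent $\beta\in[1,2]$ and embedding smoothness $\gamma$, the minimax rate is $n^{-\rho}$ up to logarithms, where
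$$\rho=\min\left\{\frac{\gamma}{2\gamma+d},\ \ \frac{\beta\gamma}{2d},\ \ \frac{\beta-1+\kappa}{2\beta}\right\}\tag{1}$$
and $\kappa$ is the smaller root of
$$s\kappa^2-(\beta+\beta s+s)\kappa+\beta=0,\qquad s=\frac{d}{2\gamma}.\tag{2}$$
The first term is classical. The second comes from changes in the covariate distribution that move the embedding very little but move the mean of $f_0f_1$ much more. The third comes from the interaction of such changes with the error in an outcome model. It is the smallest term when $\beta=1$, and then equals $\gamma/(\gamma+d+\sqrt{\gamma^2+d^2})$.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the lower bounds, including an example in which a general characteristic kernel permits no rate at all. Section 5 gives the optimal estimator. All proofs are in the appendix.

## 2 Related Works

**Moments of the causal effect.** Kawakami and Tian (2025) study moments of individual effects. The closest work is Xu and Mazaheri (2026), whose estimand and identification formula we use. They give upper bounds only, and we know of no earlier minimax analysis of the CVTE.

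**Conditional mean embeddings.** Singh et al. (2019) and Li et al. (2022) give rates for learning an embedding. Kernel methods for conditional causal quantities are analysed by Singh et al. (2024), Kim (2026), and Anancharoenkij and Ponnoprat (2026). Their targets involve no product of regressions from different arms. Jin et al. (2023) regularize different output frequencies differently in operator learning, and our second stage uses this idea.

**Minimax rates for causal functionals.** The exponent $\gamma/(2\gamma+d)$ is due to Stone (1980). Robins et al. (2009) and Kennedy et al. (2024) obtain nonstandard rates when the nuisance functions are rough. Here the outcome regressions are analytic, and the loss comes from multiplying them. Adapting the covariate design to the perturbation, as one of our constructions does, is a device used by Kennedy et al. (2024); see also Hou and Li (2026). Our upper bound uses the independence of two fitted regressions, as in Newey and Robins (2018).

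## 3 Problem Setting

We observe $n$ independent copies of $(X,V,A,Y)$, where $X\in\mathbb R^D$, $V\in[-1,1]^d$, $A\in\{0,1\}$ and $Y=Y^{(A)}$. Both potential outcomes lie in $[-1,1]$. Let $P_X$ be the law of $X$ and $P_v$ its law given $V=v$. We write $\nu F=\int F\,d\nu$ for a measure $\nu$, and set
$$f_a(x)=\mathbb E[Y\mid A=a,X=x],\qquad g_a(x)=\mathbb E[Y^2\mid A=a,X=x].$$

**CVTE definition.** The target is $\mathrm{CVTE}(v)=\mathrm{Var}[Y^{(1)}-Y^{(0)}\mid V=v]$ at the interior point $v=0$.

**Assumption 1.** Given $X$, the potential outcomes are uncorrelated, and the pair $(Y^{(0)},Y^{(1)})$ is independent of $A$ and independent of $V$.

Under this assumption, Xu and Mazaheri (2026) show that
$$\mathrm{CVTE}(v)=P_v(g_0+g_1-2f_0f_1)-\{P_v(f_1-f_0)\}^2.\tag{3}$$

**Kernel model.** Let $k(x,x')=\exp(-|x-x'|^2/8)$, with RKHS $\mathcal H$ and feature map $\phi$. Any other bandwidth gives the same problem after rescaling $X$. Put $\Sigma_a=\mathbb E[\phi(X)\otimes\phi(X)\mid A=a]$ and $\mu(v)=P_v\phi$. Fix $\beta\in[1,2]$, $\gamma>0$ and $B\ge2^d$.

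**Assumption 2.** The propensity score lies in $[1/B,1-1/B]$, and the density of $V$ lies in $[1/B,B]$.

**Assumption 3.** Each of $f_a,g_a$ has the form $\Sigma_a^{(\beta-1)/2}m$ with $\|m\|_{\mathcal H}\le B$.

**Assumption 4.** The map $\mu:[-1,1]^d\to\mathcal H$ has Hölder norm of order $\gamma$ at most $B$.

We impose no density, tail or eigenvalue condition on $X$. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4, and define
$$R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\Big(\mathbb E\{\hat\theta-\mathrm{CVTE}(0)\}^2\Big)^{1/2}.$$
Constants may depend on $(D,d,\beta,\gamma,B)$, and $n$ is sufficiently large throughout.

**Relation to the original assumptions.** Assumption 3 is the source condition of Xu and Mazaheri, who take $\beta\in(1,2)$. Assumption 2 is additional, which only strengthens our lower bounds. For the embedding, they use a Hilbert–Schmidt source condition with exponent $c\in(1,2]$.

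Take $V$ uniform, with a periodic Sobolev kernel of order $m>d/2$. Their condition then says that $\mu$ lies in the $\mathcal H$-valued Sobolev space of order $cm$. This implies Assumption 4 with $\gamma=cm-d/2$, or with every smaller $\gamma$ if that number is an integer. Our hard instances have bounded Sobolev norm of order $\gamma+d/2$, so (1) is also the minimax exponent in that setting.

**Motivating example.** The following calculation is informal. A function in the unit ball of $\mathcal H$ can oscillate at frequency $\omega$ with amplitude about $e^{-\omega^2}$. Its square oscillates at frequency $2\omega$ with amplitude $e^{-2\omega^2}$, whereas the unit ball allows only $e^{-4\omega^2}$ there. Two covariate laws whose embeddings are at distance $\eta$ can therefore have CVTEs that differ by $\sqrt\eta$, while their CATEs differ by $O(\eta)$.

## 4 Lower Bounds

Our first result applies to every estimator.

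**Theorem 1.** *With $\rho$ as in (1), there is a constant $C$ such that $R_n\ge n^{-\rho}/(C\log n)$. This remains true if $V$ is known to be uniform and $A$ is known to be an independent fair coin.*

For the third term of (1), we place most of the population on a grid where $f_1$ vanishes. Only the few units with $V$ near zero leave the grid and reveal the sign of $f_1$. Their covariate density oscillates at the sum of the frequencies of $f_0$ and $f_1$. This keeps the embedding smooth while making the sign matter for the CVTE. The bound holds even if $f_0,g_0,g_1$ and the joint law of $(X,V,A)$ are known.

Next, consider the form of the original estimator, with the true regressions in place of the fitted ones:
$$\hat\theta_w=\sum_iw_i\,(g_0+g_1-2f_0f_1)(X_i)-\Big\{\sum_iw_i\,(f_1-f_0)(X_i)\Big\}^2.$$

**Theorem 2.** *For any weights that depend only on $V_1,\dots,V_n$, the worst-case root mean squared error of $\hat\theta_w$ over $\mathcal P$ is at least $n^{-\beta\gamma/(2\beta\gamma+2d)}/(C\log n)$. This exponent is strictly smaller than $\rho$ whenever $\beta<2$.*

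This covers embedding weights for every kernel on $V$ and every deterministic regularization parameter. Table 1 compares the exponents.

| $\beta$ | $\gamma/d$ | CATE | CVTE, optimal | Active term of (1) | Theorem 2 |
|---|---|---|---|---|---|
| 1 | 1 | 0.333 | 0.293 | third | 0.250 |
| 1.1 | 1 | 0.333 | 0.315 | third | 0.262 |
| 1.1 | 1/4 | 0.167 | 0.138 | second | 0.108 |
| 1.5 | 1 | 0.333 | 0.333 | first | 0.300 |

*Table 1: Rate exponents. Larger is faster.*

Xu and Mazaheri allow any bounded characteristic kernel. They state regularity conditions for $\mu$ and indicate that $\mathbb E[\phi(X)\otimes\phi(X)\mid V=v]$ can be treated similarly. In that generality, the second embedding needs an assumption of its own.

**Theorem 3.** *For every sequence $r_n\to0$, there is a bounded characteristic kernel on the circle, with exponentially decaying eigenvalues, for which the following holds. For every $\beta\in[1,2]$ and $\gamma>0$, the minimax risk under Assumptions 1–4 is at least $r_n$ for all large $n$.*

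## 5 Estimation

### 5.1 Preliminary

Write $F(x)=\int\widetilde F(\xi)e^{i\langle\xi,x\rangle}d\xi$. For our kernel, $\|F\|_{\mathcal H}^2$ is a constant multiple of $\int|\widetilde F(\xi)|^2e^{2|\xi|^2}d\xi$. For $I\subset[0,\infty)$, let $F_I$ retain the frequencies with $|\xi|\in I$. This is an orthogonal projection in $\mathcal H$. We say that $F$ has spectrum in $I$ if $F=F_I$.

### 5.2 CVTE Estimator

The high frequencies of $f_0f_1$ have small amplitude, so averaging them adds little variance. We can therefore use a smaller bandwidth for them, which reduces their bias. Split the sample in half, and put
$$T^2=\frac{\log n}{2\beta},\qquad\lambda=n^{-1/\beta}\log^2n.$$

1. On the first half, fit $f_a$ and $g_a$ by KRR within arm $a$, with penalty $\lambda$. Keep the frequencies in $[0,T]$, and call the results $\hat f_a,\hat g_a$.

2. Let $u_j=j/\sqrt{\log n}$ and $I_j=[u_j,u_{j+1})$ for $0\le j\le J=\lfloor\sqrt{\gamma/d}\,\log n\rfloor$. On the second half, let $w_{ij}$ be the local polynomial weights of degree $\lceil\gamma\rceil-1$ at $v=0$, using the units with $|V_i|\le h_j$, where
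$$h_j=(\log n)^2\big(ne^{2u_j^2}\big)^{-1/(2\gamma+d)}.$$

3. Define $\hat PF=\sum_{j\le J}\sum_iw_{ij}F_{I_j}(X_i)$. Let $\hat\tau$ be $\hat P(\hat f_1-\hat f_0)$ clipped to $[-2,2]$. Return the following value, clipped to $[0,4]$:
$$\widehat{\mathrm{CVTE}}=\hat P(\hat g_0+\hat g_1-2\hat f_0\hat f_1)-\hat\tau^2.$$

**Theorem 4.** *Uniformly over $\mathcal P$, the root mean squared error of $\widehat{\mathrm{CVTE}}$ is at most $Cn^{-\rho}\log^Cn$. That of $\hat\tau$, as an estimator of the CATE $P_0(f_1-f_0)$, is at most $Cn^{-\gamma/(2\gamma+d)}\log^Cn$.*

Theorems 1 and 4 determine $R_n$ up to logarithms. In the Sobolev setting of Section 3, we have $s<1/(c-1)$, and Appendix A.3 shows that $\rho>1/(2+4s)$. Hence $\rho$ always exceeds the earlier exponent $(c-1)/(2c+2)$.

**Remark.** If the potential outcomes are independent given $X$, every conditional moment of the effect expands into products of at most two regressions, one from each arm. Our proof gives the same upper bound for each fixed moment, provided that the regressions of the relevant powers of $Y$ satisfy Assumption 3.

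## 6 Conclusion

With a Gaussian kernel, the CVTE can be estimated polynomially faster than was previously guaranteed, and (1) is the limit of that improvement. The limit can be strictly slower than the rate for the CATE.

Our hard instances use a covariate whose spread grows like $\sqrt{\log n}$, and one of them is concentrated mostly on a grid. They also take $V$ to be separate from $X$. We have not determined the rate when $X$ has a fixed regular density or when $V$ must be a subvector of $X$.

## Appendix A: Proofs of the Lower Bounds

### A.1 Common Ingredients

**The constant $\kappa$.** Equation (2) is the characteristic equation of the Rayleigh quotient
$$\kappa=\min_{(u,\omega)\ne0}\frac{u^2+\beta\omega^2}{u^2+s(u+\omega)^2}.\tag{4}$$
Taking $\omega=0$ shows that $0<\kappa\le1/(1+s)$. The stationarity conditions give $\omega=\alpha u$ at the minimum, where $\alpha=(1-\kappa)/\beta\in(0,1)$.

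**Testing.** Suppose that two laws in $\mathcal P$ have $n$-sample Kullback–Leibler divergence $O(1)$ and CVTEs that differ by $\Delta$. Then $R_n\ge\Delta/C$ (Tsybakov, 2009, Theorem 2.2).

In every construction, $V$ is uniform and $A$ is an independent fair coin, so $\Sigma_0=\Sigma_1=:\Sigma$. The covariate is one-dimensional; for $D>1$ we place it on a coordinate axis. We choose functions with $|f_a|\le g/2$ and $0<g\le1$. Given $(X,V)$, the potential outcomes are independent, with
$$\Pr(Y^{(a)}=\pm1\mid X,V)=\{g(X)\pm f_a(X)\}/2,$$
and are zero otherwise. Assumptions 1 and 2 then hold, with $g_0=g_1=g$.

**Checking Assumption 3.** If $F=\int\phi\,w\,dP_X$ with $w\in L^2(P_X)$, then
$$\|\Sigma^{-(\beta-1)/2}F\|_{\mathcal H}\le\|F\|_{\mathcal H}^{2-\beta}\,\|w\|_{L^2(P_X)}^{\beta-1}.\tag{5}$$
Indeed, let $\iota:\mathcal H\to L^2(P_X)$ be the inclusion. Then $\Sigma=\iota^*\iota$ and $F=\iota^*w$, so the polar decomposition gives $\|\Sigma^{-1/2}F\|_{\mathcal H}\le\|w\|_{L^2(P_X)}$. Hölder's inequality in the eigenbasis of $\Sigma$ yields (5).

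**Checking Assumption 4.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. Our embeddings have the form
$$\mu(v)=m_0+\chi(v/h)m_1,\qquad\|m_0\|_{\mathcal H}\le1,\quad h\le1.$$
Assumption 4 holds if $\|m_1\|_{\mathcal H}$ is at most a small constant times $h^\gamma$. By scaling, the Sobolev norm of order $\gamma+d/2$ is then bounded too.

**Gaussian waves.** Let $q$ be the $N(0,\sigma^2)$ density with $\sigma^2=\log n$. Set
$$r=\frac{\sigma^2}{\sigma^2+4},\qquad G(x)=\sqrt{1-r}\,e^{-x^2/(2\sigma^2+8)}.$$
We complexify $\mathcal H$ when needed. Completing the square gives
$$M_\zeta:=\int\phi(y)e^{i\zeta y}q(y)\,dy,\qquad M_\zeta(x)=e^{-2r\zeta^2}G(x)e^{ir\zeta x},\qquad\|M_\zeta\|_{\mathcal H}\le e^{-r\zeta^2}.\tag{6}$$
The last bound follows from $\|M_\zeta\|_{\mathcal H}^2=\int M_\zeta(x)e^{-i\zeta x}q(x)\,dx$. We use three further facts.

- If $\zeta=O(\sqrt{\log n})$, then $r^l\zeta^2=\zeta^2+O(1)$ for each fixed integer $l$.
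- The quantities $\sup G^2$, $\int G^2q$ and $\mathrm{Var}_q(G)$ are all of order $1/\log n$.
- For $l=1,2$, we have $\int G^lq\,e^{i\zeta x}dx=o(\int G^lq)$ uniformly in $|\zeta|\ge1$. This holds because $G^lq$ is proportional to a centred Gaussian density with variance of order $\log n$.

Below, we first choose a small constant $c_1\le1/4$ and then a small constant $c_2$.

### A.2 Proof of Theorem 1

**The first two terms.** Let $1\le\omega=O(\sqrt{\log n})$ and $0<\varepsilon\le1$. Put $t=2r\omega$ and $h^\gamma=\varepsilon e^{-4\omega^2}$, and define
$$P_v^\pm(dx)=\{1\pm c_1\varepsilon\chi(v/h)\sin tx\}\,q(x)\,dx,$$
$$f_0=f_1=f=c_2e^{-\beta\omega^2}G(x)(\cos r\omega x+\sin r\omega x),\qquad g=4c_2G.$$
Here $m_1=\pm c_1\varepsilon\operatorname{Im}M_t$ has norm $O(c_1h^\gamma)$, so Assumption 4 holds.

The density of $P_X$ is at least $q/2$. By (6), the two norms on the right of (5) are $O(c_2e^{(1-\beta)\omega^2})$ and $O(c_2e^{(2-\beta)\omega^2})$ for $f$. Its source norm is therefore $O(c_2)$, and so is that of $g=4c_2M_0$. Both laws belong to $\mathcal P$.

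We have $\mathrm{CVTE}(0)=2P_0^\pm(g-f^2)$ and $f^2=c_2^2e^{-2\beta\omega^2}G^2(1+\sin tx)$. Since $G$ and $q$ are even, the two values differ by
$$4c_1c_2^2\,\varepsilon e^{-2\beta\omega^2}\int G^2\sin^2(tx)\,q\,dx\ \asymp\ \frac{\varepsilon e^{-2\beta\omega^2}}{\log n}.\tag{7}$$
The divergence is $O(nh^d\varepsilon^2)$, and two choices make it bounded.

- Taking $\omega=1$ and $\varepsilon=n^{-\gamma/(2\gamma+d)}$ gives the first term of (1).
- Taking $\varepsilon=1$ and $4\omega^2=(\gamma/d)\log n$ gives $h^d=1/n$ and the second term.

**The third term.** Choose $u>0$ and $\omega=\alpha u$ such that $u^2+s(u+\omega)^2=T^2$, where $e^{-\beta T^2}=n^{-1/2}$. By (4), $u^2+\beta\omega^2=\kappa T^2$. Set
$$t=u+r\omega,\qquad h^\gamma=e^{-(u+\omega)^2},\qquad a_0=e^{-\beta\omega^2},\qquad a_1=(nh^d)^{-1/2}=e^{-(\beta-1)T^2-u^2}.$$

Let $\Gamma$ put mass $(\pi/u)q(x)$ at each point $x$ of the grid $(\pi/u)\mathbb Z$. Poisson summation gives
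$$\int\phi(y)e^{i\zeta y}\,\Gamma(dy)=\sum_{j\in\mathbb Z}M_{\zeta+2uj},\qquad\Gamma(\mathbb R)=1+O(e^{-2\sigma^2u^2}).\tag{8}$$
Write $\bar\Gamma=\Gamma/\Gamma(\mathbb R)$. Both hypotheses use the covariate law
$$P_v(dx)=\{1-c_1\chi(v/h)\}\,\bar\Gamma(dx)+c_1\chi(v/h)\big(1+\tfrac12\sin tx\big)q(x)\,dx.$$
By (6) and (8), $\|m_1\|_{\mathcal H}=O(c_1(e^{-4u^2}+e^{-t^2}))$. This is $O(c_1h^\gamma)$ because $\omega<u$, so Assumption 4 holds.

Define
$$g=4c_2\int\phi\,d\Gamma,\qquad f_0=c_2a_0e^{2r\omega^2}\!\int\phi(y)\cos(\omega y)\,\Gamma(dy),\qquad f_1^\pm=\pm c_2a_1G(x)\sin ux.$$
Since $\alpha<1$, the term $j=0$ dominates (8) for $\zeta\in\{0,\omega\}$. Hence, uniformly in $x$,
$$g=4c_2G\{1+o(1)\},\qquad f_0=c_2a_0G\{\cos r\omega x+o(1)\}.$$
In particular, the outcome probabilities are valid.

Since $P_X\ge\Gamma/2$, the earlier calculation with (5) bounds the source norms of $g$ and $f_0$ by $O(c_2)$. For $f_1^\pm$, write $G\sin ux=e^{2u^2/r}\operatorname{Im}M_{u/r}$, which has RKHS norm $O(e^{u^2})$. The continuous part of $P_X$ has density at least a constant times $h^dq$. The corresponding $w$ therefore has norm $O(e^{2u^2}h^{-d/2})$. By (5), the source norm of $G\sin ux$ is
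$$O\big(e^{\beta u^2}h^{-d(\beta-1)/2}\big)=O\big(e^{u^2+(\beta-1)T^2}\big)=O(1/a_1).$$
Thus Assumption 3 holds.

The hypotheses differ only in $f_1^\pm$, which vanishes on the grid. A unit lies off the grid with probability $O(h^d)$, so the divergence is $O(nh^da_1^2)=O(1)$.

By (3), the two CVTEs differ by $4|P_0(f_0f_1^+)-P_0f_0\cdot P_0f_1^+|$. We have
$$2\sin ux\cos r\omega x=\sin tx+\sin(u-r\omega)x,$$
and $u$, $r\omega$ and $u-r\omega$ all tend to infinity. Consequently,
$$P_0(f_0f_1^+)=c_1c_2^2a_0a_1\{\tfrac18+o(1)\}\int G^2q,\qquad P_0f_0\cdot P_0f_1^+=o(a_0a_1/\log n).$$
Finally,
$$a_0a_1=e^{-(\beta-1)T^2-u^2-\beta\omega^2}=n^{-(\beta-1+\kappa)/(2\beta)}.$$
This gives the third term and completes the proof. ∎

### A.3 Proof of Theorem 2

Use the first construction with $\varepsilon=1$ and $h=n^{-1/(\beta\gamma+d)}$. The estimator is $\sum_iw_i\psi(X_i)$, where $\psi=2(g-f^2)$. By (7),
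$$P_v^\pm\psi=b\pm\Delta\chi(v/h),\qquad|\Delta|\asymp h^{\beta\gamma/2}/\log n,$$
for some number $b$. Also $\mathrm{Var}_{P_v^\pm}(\psi)\ge1/(C\log n)$, because the conditional density is at least $q/2$ and $f$ is polynomially small.

Condition on all the $V_i$, whose law is the same under both hypotheses. Put $S=\sum_iw_i\chi(V_i/h)$. The two conditional biases are $b(\sum_iw_i-1)\pm\Delta(S-1)$. The conditional mean squared errors therefore sum to at least
$$2\Delta^2(S-1)^2+\frac{\sum_iw_i^2}{C\log n}.$$
With probability at least $1/2$, at most $2nh^d$ units have $|V_i|\le h$. On this event, $\sum_iw_i^2\ge S^2/(2nh^d)$. Since $\max\{|S|,|S-1|\}\ge1/2$ and $h^{\beta\gamma}=1/(nh^d)$, the lower bound follows.

The resulting exponent equals $\beta/(2\beta+4s)$. It is below the second term of (1), and below the first when $\beta<2$. For the third, note that $u^2\le u^2+\beta\omega^2$ and $(u+\omega)^2\le2(u^2+\beta\omega^2)$, and that equality cannot hold in both. Hence $\kappa>1/(1+2s)$, and
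$$\frac{\beta-1+\kappa}{\beta}>1-\frac{2s}{\beta(1+2s)}\ge\frac{\beta}{\beta+2s}.$$
In particular, all three terms of (1) exceed $1/(2+4s)$. ∎

### A.4 Proof of Theorem 3

Choose odd integers $j_n\to\infty$ so slowly that $17^{-j_n}\ge r_n$ for large $n$. Let
$$k(x,x')=\tfrac12+\sum_{j\ge1}S_j\cos j(x-x'),$$
where $S_j=4^{-j}$ for odd $j$ and $0<S_j\le4^{-j}$ for even $j$. Each integer occurs only finitely often among the $j_n$, so we may also require $S_{2j_n}\le e^{-2n}$ for every $n$. The kernel is bounded by one and has exponentially decaying eigenvalues. It is characteristic because all its Fourier coefficients are positive.

Take $j=j_n$, $h=n^{-1/d}$ and
$$P_v^\pm(dx)=\{1\pm\tfrac12\chi(v/h)\cos2jx\}\frac{dx}{2\pi},\qquad f_0=f_1=c_2S_j\cos jx,\qquad g=2c_2.$$
Both norms in (5) are $O(c_2)$ for these functions. Moreover, $\|m_1\|_{\mathcal H}\le e^{-n}=o(h^\gamma)$. The assumptions therefore hold for large $n$. The divergence is $O(nh^d)=O(1)$, and the CVTEs differ by $c_2^2S_j^2/2$. The risk is thus at least $16^{-j_n}/C$, which eventually exceeds $r_n$. ∎

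## Appendix B: Proofs for the CVTE Estimator

In this appendix, $\lesssim$ hides constants and fixed powers of $\log n$.

### B.1 Conditioning and Norms

We use the following consequence of the operator Bernstein inequality (Minsker, 2017). Let $Z$ be a random vector in a Hilbert space with $\|Z\|^2\le R$, $R\ge1$, and $\mathbb E[Z\otimes Z]\preceq I$. The average of $N$ independent copies of $Z\otimes Z$ is within $1/2$ of its mean in operator norm, except with probability $CRe^{-N/(CR)}$.

Apply this within each arm to $(\Sigma_a+\lambda)^{-1/2}\phi(X)$, with $R=1/\lambda$. Apply it also to the whitened vector of local monomials on $\{|V|\le h_j\}$, with $R=O(h_j^{-d})$. Both $n\lambda$ and $nh_j^d$ are at least $\log^2n$. So, with probability $1-O(1/n)$:

- each arm of the first half has at least $n/C$ units, and its empirical covariance satisfies $\hat\Sigma_a+\lambda\succeq(\Sigma_a+\lambda)/2$;
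- for each $j$, the weights reproduce polynomials of degree less than $\gamma$ at zero, and satisfy $\sum_i|w_{ij}|=O(1)$ and $\sum_iw_{ij}^2=O(1/(nh_j^d))$.

Because of clipping, the complementary event adds only $O(n^{-1/2})$ to the risk. We condition on the first-half pairs $(X_i,A_i)$ and the second-half values $V_i$, and assume these properties. The fits from the two arms are then independent. Write $[\![Z]\!]$ for the conditional root mean square of $Z$.

The fitted functions can have large RKHS norm, so we measure them through linear functionals. For a random function $F$ and $\theta>0$, define
$$W_\theta(F)=\sup_{\|m\|_{L^2(d\xi)}\le1}\Big[\!\!\Big[\int\widetilde F(\xi)e^{\theta|\xi|^2}m(\xi)\,d\xi\Big]\!\!\Big],$$
where $m$ is deterministic. Restricting the spectrum does not increase $W_\theta$. For $u=O(\sqrt{\log n})$, the definition gives
$$\begin{aligned}
[\![\langle F,m\rangle_{\mathcal H}]\!]&\lesssim W_1(F)\|m\|_{\mathcal H}&&\text{for deterministic }m\in\mathcal H,\\
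\sup_x[\![F(x)]\!]&\lesssim e^{-\theta u^2}W_\theta(F)&&\text{for spectrum in }[u,2T],\\
W_1(F)&\lesssim e^{(1-\theta)u^2}W_\theta(F)&&\text{for spectrum in }[u,u+1/\sqrt{\log n}].
\end{aligned}\tag{9}$$

**Lemma 5.** *Let $F,F'$ be independent, with spectra in $[0,u]$ and $[0,u']$, where $u,u'\le T$. Then*
$$W_{\beta/2}(FF')\lesssim W_\beta(F)W_\beta(F'),\qquad W_1(FF')\lesssim e^{2uu'}W_1(F)W_1(F').$$

*Proof.* For any $b>0$, the integral defining $W_\theta(FF')$ pairs the tensor product of $\widetilde Fe^{b|\cdot|^2}$ and $\widetilde F'e^{b|\cdot|^2}$ with
$$m(\xi+\xi')\exp\{\theta|\xi+\xi'|^2-b|\xi|^2-b|\xi'|^2\}\,\mathbf 1\{|\xi|\le u,\ |\xi'|\le u'\}.$$
By independence, the second-moment operator of the tensor product is the tensor product of the second-moment operators. The root mean square is therefore at most $W_b(F)W_b(F')$ times the $L^2$ norm of the displayed function. Without the exponential factor, that norm is $O(T^{D/2})$. The exponent is at most $0$ for $(\theta,b)=(\beta/2,\beta)$, and at most $2uu'$ for $(\theta,b)=(1,1)$. ∎

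### B.2 The Two Stages

Let $\mathcal E$ be the set of $z\in\mathcal H$ with spectrum in $[0,T]$ such that
$$\|z\|_{L^2(P_X)}\le e^{-\beta T^2},\qquad\|z\|_{\mathcal H}\le e^{-(\beta-1)T^2}.$$

**Lemma 6.** *Let $F$ be one of $f_a,g_a$, let $\hat F$ be its truncated fit, and put $\delta=\hat F-F_{[0,T]}$. Then*
$$\|F-F_{[0,T]}\|_\infty\lesssim n^{-1/2},\qquad W_\beta(F_{[0,T]})+W_\beta(\hat F)\lesssim1.$$
*Moreover, every deterministic continuous linear functional $L$ on $\mathcal H$ satisfies*
$$[\![L\delta]\!]\lesssim\sup_{z\in\mathcal E}|Lz|.\tag{10}$$

*Proof.* Let $\Pi$ project onto the frequencies $|\xi|\ge u$, where $u\le T$. A Gaussian tail bound gives $\sup_x\|\Pi\phi(x)\|_{\mathcal H}\lesssim e^{-u^2}$. Hence
$$\|\Pi z\|_\infty\lesssim e^{-u^2}\|\Pi z\|_{\mathcal H},\qquad\|\Pi\Sigma_a^{1/2}\|\lesssim e^{-u^2}.\tag{11}$$
The Cordes inequality states that $\|S^pS'^p\|\le\|SS'\|^p$ for positive operators $S,S'$ and $0\le p\le1$ (Furuta, 1989). With $p=\beta-1$, it gives $\|\Pi F\|_{\mathcal H}\lesssim e^{-(\beta-1)u^2}$. Taking $u=T$ proves the uniform bound. Summing over shells of width $1/\sqrt{\log n}$ proves $W_\beta(F_{[0,T]})\lesssim1$.

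Before truncation, the ridge error has mean $-\lambda(\hat\Sigma_a+\lambda)^{-1}F$ and covariance at most $(C/n)(\hat\Sigma_a+\lambda)^{-1}$. Assumption 3 gives $\lambda^2\langle F,(\Sigma_a+\lambda)^{-1}F\rangle\le B^2\lambda^\beta$. By Cauchy–Schwarz, the inner product of this error with any $m\in\mathcal H$ has second moment at most
$$C(\lambda^\beta+n^{-1})\langle m,(\Sigma_a+\lambda)^{-1}m\rangle\lesssim\sup\big\{|\langle m,z\rangle|^2:\langle z,(\Sigma_a+\lambda)z\rangle\le1/n\big\}.$$
By overlap, each such $z$ satisfies the two norm bounds defining $\mathcal E$, up to constants. By (11), its truncation satisfies them up to logarithms. This proves (10).

Finally, (10) gives $W_1(\delta)\lesssim e^{-(\beta-1)T^2}$, so $W_\beta(\delta)\lesssim1$. ∎

**Lemma 7.** *Let $F$ depend only on the first half of the sample, have spectrum in $[0,2T]$, and satisfy $W_\theta(F)\lesssim1$. Then*
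$$[\![\hat PF-P_0F]\!]\lesssim n^{-\gamma/(2\gamma+d)}+n^{-\theta\gamma/d}.$$

*Proof.* The error on shell $I_j$ is
$$\Big\langle F_{I_j},\sum_iw_{ij}\mu(V_i)-\mu(0)\Big\rangle_{\mathcal H}+\sum_iw_{ij}\{F_{I_j}(X_i)-P_{V_i}F_{I_j}\}.$$
Taylor's theorem bounds the second argument of the inner product by $O(h_j^\gamma)$. Given $F$, the terms of the last sum are independent and centred. By (9), the root mean square of the error is therefore
$$\lesssim e^{-\theta u_j^2}\{e^{u_j^2}h_j^\gamma+(nh_j^d)^{-1/2}\}\lesssim n^{-\gamma/(2\gamma+d)}\exp\Big\{\Big(\frac{d}{2\gamma+d}-\theta\Big)u_j^2\Big\}.$$
This is monotone in $u_j^2\in[0,(\gamma/d)\log n]$, and its endpoint values are the two claimed terms. There are $O(\log n)$ shells. By (9), the omitted frequencies contribute $\lesssim e^{-\theta u_{J+1}^2}\le n^{-\theta\gamma/d}$. ∎

### B.3 The Error in the Product

The next lemma produces the third term of (1).

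**Lemma 8.** *Let $\delta$ be as in Lemma 6. Let $F'$ be independent of $\delta$, with spectrum in $[0,T]$ and $W_\beta(F')\lesssim1$. Then*
$$[\![P_0(\delta F')]\!]\lesssim n^{-(\beta-1+\kappa)/(2\beta)},\qquad[\![P_0\delta]\!]\lesssim n^{-\gamma/(2\gamma+d)}.$$

*Proof.* We decompose $P_0$ by bandwidth and the two functions by frequency.

*Bandwidths.* Fix a bounded $K$, supported in the unit ball, such that $\int Kp=p(0)$ for all polynomials $p$ of degree less than $\gamma$. Put $Q_h=\int K(v)P_{hv}\,dv$. Assumption 4 gives $\|Q_h\phi-\mu(0)\|_{\mathcal H}=O(h^\gamma)$.

Telescope $P_0$ along $h=1,1/2,1/4,\dots$ until $h^\gamma\le n^{-2}$. Lemma 5 gives $W_1(\delta F')\lesssim e^{2T^2}\le n$, so the final remainder $P_0-Q_h$ contributes $\lesssim1/n$. There remain $O(\log n)$ signed measures $\nu$, each equal to $Q_1$ (with $h=1$) or to $Q_{h/2}-Q_h$. Write $h^\gamma=e^{-t^2}$, so that $h^{-d}=e^{2st^2}$. Since the density of $V$ is bounded below,
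$$|\nu|(\mathbb R^D)\le C,\qquad|\nu|\le Ce^{2st^2}P_X,\qquad\|\nu\phi\|_{\mathcal H}\le Ce^{-t^2}.\tag{12}$$

*Frequencies.* Fix $\nu$, and put $u_*^2=(T^2-st^2)_+$. Partition $[0,T]$ into $[0,u_*)$ and shells of width at most $1/\sqrt{\log n}$. Label the first interval by $u=u_*$, and each shell by its left endpoint $u$. Every label satisfies
$$u^2+st^2\ge T^2.\tag{13}$$
For $z\in\mathcal E$ and an interval $I$ with label $u$, we claim that
$$\|z_I\|_{L^2(|\nu|)}\lesssim e^{-(\beta-1)T^2-u^2}.\tag{14}$$
For a shell, this follows from (11). The first interval is empty unless $u_*>0$. In that case, (12) gives
$$\|z\|_{L^2(|\nu|)}\lesssim e^{st^2-\beta T^2}=e^{-(\beta-1)T^2-u_*^2},$$
and (11) gives the same bound for $z-z_I$. This proves (14).

Split $F'$ into shells of the same width, and consider a shell $I'$ with left endpoint $\omega$. Put
$$\Lambda=\exp\{-(\beta-1)T^2-u^2-\beta\omega^2\}.$$

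*Two bounds.* First condition on $F'$, and apply (10) to $z\mapsto\nu(z_IF'_{I'})$. Cauchy–Schwarz, (14) and the pointwise bound in (9) give
$$[\![\nu(\delta_IF'_{I'})]\!]\lesssim\Lambda.$$
Alternatively, use the embedding bound in (12), together with (9) and Lemma 5:
$$[\![\nu(\delta_IF'_{I'})]\!]\lesssim e^{-t^2}\,e^{2u\omega}\,e^{-(\beta-1)T^2}\,e^{-(\beta-1)\omega^2}=\Lambda\,e^{(u+\omega)^2-t^2}.$$
The smaller of the two bounds is $\exp\{-(\beta-1)T^2-\Psi\}$, where
$$\Psi=u^2+\beta\omega^2+\big(t^2-(u+\omega)^2\big)_+.$$
By (4), the inequality $\kappa s\le1$, and (13),
$$\Psi\ge\kappa\{u^2+s(u+\omega)^2\}+\kappa s\big(t^2-(u+\omega)^2\big)_+\ge\kappa(u^2+st^2)\ge\kappa T^2.$$
Summing over the $O(\log^3n)$ choices of $(\nu,I,I')$ proves the first claim.

For the second claim, replace $F'_{I'}$ by the constant one. Both bounds then hold with $\omega=0$, without Lemma 5. In this case $\Psi=\max\{u^2,t^2\}\ge T^2/(1+s)$, so $(\beta-1)T^2+\Psi\ge\beta T^2/(1+s)$. Since $e^{-\beta T^2/(1+s)}=n^{-\gamma/(2\gamma+d)}$, the claim follows. ∎

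### B.4 Proof of Theorem 4

Let $F$ be any of $f_a,g_a$. Combine Lemma 6, Lemma 7 with $\theta=\beta$, and the second part of Lemma 8. They give
$$[\![\hat P\hat F-P_0F]\!]\lesssim n^{-\gamma/(2\gamma+d)}.$$
This proves the claim for $\hat\tau$. Since $|\hat\tau|\le2$, it also controls every term of (3) except the product.

For the product, Lemmas 5 and 6 give $W_{\beta/2}(\hat f_0\hat f_1)\lesssim1$. Hence, by Lemma 7,
$$[\![(\hat P-P_0)(\hat f_0\hat f_1)]\!]\lesssim n^{-\gamma/(2\gamma+d)}+n^{-\beta\gamma/(2d)}.$$
Write $f_a^\circ=(f_a)_{[0,T]}$ and $\delta_a=\hat f_a-f_a^\circ$. Then
$$\hat f_0\hat f_1-f_0f_1=\delta_0\hat f_1+\delta_1f_0^\circ+(f_0^\circ f_1^\circ-f_0f_1).$$
By Lemma 6, the last term is uniformly $\lesssim n^{-1/2}$. By Lemma 8, the $P_0$-integrals of the first two terms have root mean square $\lesssim n^{-(\beta-1+\kappa)/(2\beta)}$. Adding these bounds gives $n^{-\rho}$ up to logarithms. ∎
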